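# STRONG L₁ CONSISTENCY OF DATA-BASED RECTANGULAR HISTOGRAMS WITH SUBPOLYNOMIAL DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n$ independent observations from a fixed density $f$ on $R^p$, or on $R^p\times[0,1)^\infty$ with product Lebesgue measure. Let $f_n$ be the histogram on an arbitrary data-based partition into intervals that constrain the first $d_n$ coordinates. Suppose that, almost surely, the cells shrink and the number of cells meeting each bounded region is
$$o\big(n\exp(-c_0\sqrt{\log 2d_n})\big),$$
where $c_0$ is an absolute constant. We prove that $\int|f_n-f|\to0$ almost surely. In fixed dimension this is the condition of Zhao, Krishnaiah and Chen. In growing dimension their inequality loses a factor at least $d_n$, which is here reduced to $d_n^{o(1)}$. A factor $\log d_n$ is shown to be unavoidable. The consistency theorem also covers stationary ergodic observations whose conditional law given the past has a density.

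*AMS subject classifications:* Primary 62G07; secondary 60F15.

*Key words and phrases:* Data-based partition, histogram, high dimension, metric entropy, strong consistency.

## 1. INTRODUCTION AND SUMMARY

Let $X_1,X_2,\dots$ take values in a space $S$ and have a common distribution $F$, with density $f$ relative to a measure $\lambda$. Write $F_n$ for the empirical distribution of the first $n$ observations. For an estimate $f_n$ of $f$, we ask whether
$$m_n\equiv\int|f_n-f|\,d\lambda\to0\quad\text{a.s.}\tag{1}$$

Given a countable partition $\Phi_n$ of $S$, let $I_n(x)$ be the cell containing $x$. The histogram and its population counterpart are
$$f_n(x)=\frac{F_n(I_n(x))}{\lambda(I_n(x))},\qquad \tilde f_n(x)=\frac{F(I_n(x))}{\lambda(I_n(x))}.\tag{2}$$
Both are taken to be zero on cells of infinite measure.

In the classical case the observations are independent, $S=R^d$, and $\lambda$ is Lebesgue measure. Abou-Jaoude [1] characterized consistency for partitions fixed in advance. For data-based partitions into intervals $\prod_i[a_i,b_i)$, let $C_{nt}$ count the cells that meet $[-t,t)^d$. Chen and Zhao [4] proved (1) for shrinking cells when $C_{nt}\log n/n\to0$ a.s. for each $t$. Zhao, Krishnaiah and Chen [12, Theorem 1] weakened this to
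$$C_{nt}/n\to0\quad\text{a.s. for each }t>0.\tag{3}$$
Lugosi and Nobel [10] allowed cells of any shape, under the further requirement that the admissible partitions split $n$ points in only $e^{o(n)}$ ways.

These theorems keep $d$ fixed, and the estimates behind them deteriorate at least linearly in $d$. For partitions into $k$ intervals, the inequality in [12, Theorem A] requires $(d+1)(k/n)\log(3en/k)$ to be small. The Vapnik–Chervonenkis bound used by Diakonikolas, Li and Schmidt [6] has order $kd\log(kd)$. Black, Mazumdar, Saha and So [3, Lemma 3.9] bound the number of partitions of $n$ points by $k$ disjoint intervals by $(2kdn)^{\binom k2}$, whose logarithm is quadratic in $k$. For partitions generated by a binary tree, Leboeuf, LeBlanc and Marchand [9] obtain Vapnik–Chervonenkis dimension $O(k\log(kd))$, but a partition into intervals need not come from a tree. We know of no earlier bound for arbitrary interval partitions that is linear in $k$ and sublinear in $d$. We give one here, for bounded densities, and use it to extend (3).

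To let the dimension grow while $f$ stays fixed, take
$$S=R^p\quad(p\ge1)\qquad\text{or}\qquad S=R^p\times[0,1)^\infty\quad(p\ge0),$$
with $\lambda$ the product of the Lebesgue measures on the factors. Let $d_n\ge\max(p,1)$ be nonrandom integers, with $d_n=p$ when $S=R^p$. The cells of $\Phi_n$ are of the form
$$\{x\in S:\ a_i\le x_i<b_i,\ 1\le i\le d_n\},\qquad -\infty\le a_i<b_i\le\infty.$$
They may depend on the data in any way. Put $Q_t=\{x\in S:-t\le x_i<t,\ i\le p\}$, and let $C_{nt}$ be the number of cells meeting $Q_t$. We say that the cells *shrink* if, almost surely, for $F$-almost every $x$ and every $i$, the length of the $i$th side of $I_n(x)$ tends to zero. Finally, set
$$\psi(d)=\exp\big(c_0\sqrt{\log 2d}\,\big),$$
where $c_0$ is the absolute constant of Theorem A below.

**THEOREM 1.** *Let the $X_i$ be independent. More generally, let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic, with the conditional law of $X_1$ given $X_0,X_{-1},\dots$ almost surely absolutely continuous with respect to $\lambda$. If*
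$$C_{nt}\,\psi(d_n)/n\to0\quad\text{a.s. for each }t>0,\tag{4}$$
*then*
$$\sum_{I\in\Phi_n}|F_n(I)-F(I)|\to0\quad\text{a.s.}\tag{5}$$
*Under (4), therefore, (1) holds if and only if $\int|\tilde f_n-f|\,d\lambda\to0$ a.s. In particular, (1) holds if the cells also shrink.*

For $S=R^p$, condition (4) is (3), so Theorem 1 contains Theorem 1 of [12]. Since $\psi(d)=o(d^\alpha)$ for every $\alpha>0$, the dimension may now far exceed the sample size. For example, (4) holds with $n^{1-\alpha}$ cells and $n^A$ coordinates, for any $\alpha\in(0,1)$ and $A>0$. Some assumption beyond ergodicity is needed for dependent data, by a theorem of Adams and Nobel [2].

The next theorem shows that $\psi(d)$ cannot be replaced by a function that is $o(\log d)$.

**THEOREM 2.** *Let the $X_i$ be independent and uniform on $[0,1)^\infty$. Suppose that $k_n\to\infty$, $d_n\to\infty$ and*
$$\limsup_{n\to\infty}\ k_n\log(2d_n)/n>0.$$
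*Then there are data-based partitions of the above form, with at most $k_n$ cells, such that the cells shrink but $m_n$ does not tend to zero in probability.*

We do not close the gap between $\log d$ and $\psi(d)$, and we do not treat the $L_r$-norms with $r>1$ that are also studied in [12].

Section 2 proves the inequality on which Theorem 1 rests. Unlike the inequality of [12], it is not distribution-free, and its proof is independent of that one. Sections 3 and 4 contain the proofs of the two theorems.

## 2. AN INEQUALITY

In this section $\Omega=[0,1)^d$ and $\lambda$ is Lebesgue measure. Let $\mathcal F_k$ be the set of partitions of $\Omega$ into at most $k$ nonempty cells $\prod_i[a_i,b_i)$. A *box* is any product of intervals, possibly empty. The letter $c$ denotes positive absolute constants that may change from line to line.

If $\mu_n$ is the empirical measure of $n$ independent observations from a law $\mu$ on $\Omega$, put
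$$D_n=\sup_{\Phi\in\mathcal F_k}\sum_{A\in\Phi}|\mu_n(A)-\mu(A)|.$$
Rounding endpoints down shows that dyadic endpoints suffice in the supremum, so $D_n$ is measurable.

**THEOREM A.** *There is an absolute constant $c_0$ for which the following statements hold for all $k,d\ge1$ and $0<\varepsilon\le1/2$.*

(i) *There is a finite family $\mathcal V$ of Borel sets, with*
$$\log|\mathcal V|\le k\,\psi(d)\log^7(2/\varepsilon),\tag{6}$$
*such that every union $U$ of cells of a partition in $\mathcal F_k$ contains some $V\in\mathcal V$ with $\lambda(U\setminus V)\le\varepsilon$.*

(ii) *If $\mu$ has a density bounded by $M$, then*
$$P(D_n>\varepsilon)\le e^{-n\varepsilon^2/16}\qquad\text{whenever}\qquad k\,\psi(d)\log^7(8M/\varepsilon)\le n\varepsilon^2/16 .$$

It is essential that the cells fill $\Omega$. Take $d=n^3$ and $\mu=\lambda$. With probability tending to one, every observation has a coordinate below $n^{-2}$. Trimming one such coordinate for each observation leaves an empty box of volume at least $1-1/n$. Thus uniform convergence fails even for a single box, in a dimension where Theorem A gives it for all partitions into $n^{1-\alpha}$ cells.

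The proof describes a partition by a short binary word. We first describe a sparse random subfamily of the cells, and then use it to describe denser subfamilies. Localizing by a random subfamily is an idea of Clarkson and Shor [5]. The halving step in Lemma 3 adapts the familiar logarithmic bound for dominating sets in tournaments, and is related to the argument of Yannakakis [11] for disjoint rectangles in communication complexity.

For a cell $B$ and a direction $u\in\{\pm e_1,\dots,\pm e_d\}$, let $w_u(B)$ be the length of the side of $B$ parallel to $u$.

**LEMMA 1.** *Let $\Phi\in\mathcal F_k$, and let a box $B^-\subset B$ be given for each $B\in\Phi$. Mark the cells independently with probability $\alpha$. For $x\in B^-$ put*
$$R_u(x)=\inf\{s>0:\ x+su\notin\Omega,\ \text{or }x+su\in A^-\text{ for some marked }A\ne B\}.$$
*Then $R_u(x)$ is at least the distance from $x$ to the face of $B$ in direction $u$, and*
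$$\sum_{B\in\Phi}\int_{B^-}\frac{ER_u(x)}{w_u(B)}\,dx\le\frac2\alpha .$$

*Proof.* The first assertion is clear. For the second, fix a line through $\Omega$ parallel to $u$. Let $B_1,\dots,B_N$ be the cells whose boxes $B^-$ meet the line, listed in the direction $u$. Let $g_r$ be the distance from the point where the line enters $B_r$ to the point where it enters $B_{r+1}$, or leaves $\Omega$ if $r=N$. Put $g_r=0$ for $r>N$. Then $\sum g_r\le1$.

Let $x\in B_r^-$ lie on the line. If $B_{r+s}$ is the first marked cell after $B_r$, then $R_u(x)\le g_r+\dots+g_{r+s}$. If there is none, this holds with $s=\infty$. Hence
$$ER_u(x)\le g_r+\sum_{s\ge1}(1-\alpha)^{s-1}g_{r+s}.$$
The line meets $B_r^-$ in length at most $w_u(B_r)$, so it contributes at most $1+1/\alpha$ in total. Now integrate over the lines. ∎

**LEMMA 2.** *Let $\Phi\in\mathcal F_k$, $\kappa\ge1$ and $i\ne j$. Let $B^{ij}$ be obtained from $B$ by stretching sides $i$ and $j$ by the factor $\kappa$ about their midpoints. For every Borel set $Z\subset\Omega$,*
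$$\sum_{B\in\Phi}\lambda(Z\cap B^{ij})\le c\,\kappa^2\lambda(Z)^{1/2}.$$

*Proof.* Let $\mathcal M_i$ be the uncentered one-dimensional maximal operator in the $i$th variable. By the Hardy–Littlewood theorem and Fubini's theorem, its norm on $L_2(R^d)$ is bounded by an absolute constant.

For $y\in B$, the value $\mathcal M_i\mathcal M_j1_Z(y)$ is at least the mean of $1_Z$ over the $(i,j)$-section of $B^{ij}$ through $y$. Integration over $B$ gives
$$\lambda(Z\cap B^{ij})\le\kappa^2\int_B\mathcal M_i\mathcal M_j1_Z\,d\lambda .$$
Sum over $B$ and apply the Cauchy–Schwarz inequality on $\Omega$. ∎

The next lemma is where the dependence on $d$ is reduced. Let $x\in B\in\Phi$ and $\theta\in\Omega$. Write $x^j$ for $x$ with its $j$th coordinate replaced by $\theta_j$. For $i\ne j$, write $x^{ij}$ for $x$ with both coordinates replaced. Call $x$ and all the $x^j$ and $x^{ij}$ the *test points*. We wish to communicate the set
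$$J=\{j:\ x^j\notin B\}$$
to a receiver.

**LEMMA 3.** *Let $L=\log_2(2d)$, and let $T\ge L$ be an integer. There is a collection $\mathcal S=\mathcal S(\Phi,x,\theta,T)$ of at most $\exp(cL^3)$ sets of cells, each with at least $T$ members, that has the following property.*

*Suppose that $K\subset\Phi$ meets every member of $\mathcal S$, and that the receiver knows which cell of $K$, if any, contains each test point. Then the receiver can recover $J$ from a word of at most $cL^3T$ bits, by a rule depending only on $d$ and $T$.*

*Proof.* For $j\in J$, let $A_j$ be the cell containing $x^j$, and put
$$N_j=\{i\ne j:\ x^{ij}\notin A_j\}.$$
We use three facts.

(a) If $i,j\in J$ are distinct, then $A_i\ne A_j$, and $i\in N_j$ or $j\in N_i$. Indeed, a box containing $x^i$ and $x^j$ contains $x$, so $A_i\ne A_j$. The point $x^{ij}$ therefore lies in at most one of these cells.

(b) For $j\in J$, the points $x^{ij}$ with $i\in N_j$ lie in distinct cells, none of which is $B$. Indeed, a cell containing two of them contains $x^j$, and so equals $A_j$, which is excluded. Also, $\theta_j$ is outside the $j$th side of $B$.

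(c) If $i\notin J$ and $x^{ij}\notin B$, then $j\in J$. This holds because $B$ is a product set.

The receiver maintains a set $W\supset J$, initially $\{1,\dots,d\}$. Put $\Gamma=W\setminus J$. If $|\Gamma|<200LT$, we transmit $\Gamma$ and stop. Otherwise we carry out a *phase*, consisting of the two steps below. Call $j\in J$ *rich* if $|N_j\cap\Gamma|\ge|\Gamma|/(8L)$.

*Step 1: the rich indices.* There is a set $\Pi\subset\Gamma$ such that
$$|\Pi|\le400LT,\qquad |\Pi\cap N_j|\ge T\quad\text{for every rich }j.$$
To see this, keep each element of $\Gamma$ independently with probability $200LT/|\Gamma|$. The first requirement fails with probability at most $1/2$. For rich $j$, the variable $|\Pi\cap N_j|$ is binomial with mean at least $25T$. By Chernoff's inequality it is less than $T$ with probability at most $e^{-25T/8}\le(2d)^{-3}$. These failure probabilities sum to less than one.

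Fix one such $\Pi$ for each $\Gamma$, and transmit it. The receiver forms
$$J'=\{j:\ \text{for some }i\in\Pi\setminus\{j\},\ x^{ij}\text{ lies in a cell of }K\text{ not containing }x\}.$$
By (c), $J'\subset J$. By (b), a rich $j$ belongs to $J'$ provided that $K$ meets the set
$$\{\text{cell containing }x^{ij}:\ i\in\Pi\cap N_j\},\tag{7}$$
and this set has at least $T$ members.

*Step 2: the other indices.* Let $H$ initially consist of the members of $J$ that are not rich. While $|H|\ge2T$, do the following.

Call $j\in H$ *useful* if $|(N_j\cup\{j\})\cap H|\ge|H|/4$, and let $H_0$ consist of the other members of $H$. If $H_0$ is nonempty, (a) gives some $j\in H_0$ with $|(N_j\cup\{j\})\cap H_0|\ge|H_0|/2$. Hence $|H_0|<|H|/2$, and the set
$$\{A_j:\ j\text{ useful}\}\tag{8}$$
has at least $T$ members. Provided that $K$ meets it, *select* a useful $j$ with $A_j\in K$ and transmit $j$. The receiver can then read off $N_j$. Delete $N_j\cup\{j\}$ from $H$.

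Each selection removes at least a quarter of $H$, so there are at most $3L$ selections. When $|H|<2T$, transmit what remains of $H$. The receiver now replaces $W$ by
$$W\cap\Big(J'\cup H\cup\bigcup_{j\text{ selected in this phase}}(N_j\cup\{j\})\Big).\tag{9}$$

The new $W$ still contains $J$. Since no selected index is rich, $|\Gamma|$ is multiplied by at most $3/8$. There are consequently at most $L$ phases. Altogether we transmit at most $cL^2T$ indices and separators, which take at most $cL^3T$ bits.

It remains to define $\mathcal S$. The sets $J'$ and $H$ in (9) lie in $J$, and so do not affect $\Gamma$. At every moment, therefore, $\Gamma$, $\Pi$ and $H$ are determined by the list of earlier selections and phase boundaries, with no further reference to $K$. There are at most $(d+2)^{4L^2}$ such lists. Each calls for at most $d+1$ sets of the forms (7) and (8). Let $\mathcal S$ consist of all these sets. ∎

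Now fix $k$ and $d$. Call a triple $(\tau,\eta,h)$ *attainable* if there are a random element $\omega$ and a decoding rule, neither depending on the partition, with the following property. For each $\Phi\in\mathcal F_k$ one can construct boxes $B^-\subset B$, $B\in\Phi$, from $\omega$ and possibly further randomness, so that two conditions hold:

- The uncovered set $Z=\Omega\setminus\bigcup B^-$ satisfies $E\lambda(Z)\le\eta$.
- If the cells are marked independently with probability $\tau$, and independently of the construction, then the rule recovers the family of nonempty boxes $B^-$ of marked cells from $\omega$ and a binary word of expected length at most $hk$.

Words are self-delimiting: knowing $\omega$, the receiver can tell where a word ends. In what follows, $\omega$ is always a collection of independent uniform points.

**LEMMA 4.** *Let $(\tau,\eta,h)$ be attainable, with $0<\tau\le\tau'\le1$ and $0<\delta\le1/2$. Put*
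$$\sigma=\frac{2d}{\tau\delta},\qquad \ell=\log_2\sigma .$$

(a) *The triple $(\tau',\ \eta+4\delta,\ h+c\tau'd\ell+1/k)$ is attainable.*

(b) *There is an absolute constant $c_1\ge1$ such that, if $d\ge2$ and $\eta\le\sigma^{-c_1}$, then $(\tau',\ 7\delta,\ h+c(\tau'/\tau)\ell^7+1/k)$ is attainable.*

*Proof.* Start with the given boxes $B^-$, their uncovered set $Z$, and marks of probability $\tau$, which we call *old*. Color each old mark red independently with probability $1/2$. Define $R_u$ as in Lemma 1, using the red marks only.

Adjoin to $\omega$ fresh independent uniform points $Y_1,Y_2,\dots$ of $\Omega$. Let $x_B$ be the first of them to fall in $B$. It is uniform on $B$ and independent of the boxes, marks and colors.

*The new boxes.* Discard a cell $B$ in each of the following cases:

1. $x_B\in Z$.
2. $x_B$ is not among the first $m=\lceil k/\delta\rceil$ points.
3. $x_B\in B^-$ and $R_u(x_B)>4\sigma w_u(B)$ for some $u$.
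4. For some $u$, the point $x_B$ is within $\delta w_u(B)/(2d)$ of the face of $B$ in direction $u$.

The expected volume discarded in case 1 is at most $\eta$. In case 2 it is at most $\sum_B\lambda(B)e^{-m\lambda(B)}\le k/m\le\delta$. In case 3, Lemma 1 and Markov's inequality bound it by $2d\,(4/\tau)/(4\sigma)=\delta$. In case 4 it is at most $\delta$.

For a retained cell, let $\rho_u$ be the least integer power of two strictly exceeding $R_u(x_B)$. Then
$$w_u(B)/\sigma\le\rho_u\le8\sigma w_u(B).\tag{10}$$
Put $r=\lceil\log_2(8\sigma^2)\rceil$. Let $z_u$ be the largest integer such that
$$x_B+z_u2^{-r}\rho_u\,u\in B.\tag{11}$$
We have $0\le z_u<2^r$. Let $B^*$ be the smallest box containing the $2d$ points (11). Then $B^*\subset B$. Since $2^{-r}\rho_u\le w_u(B)/\sigma\le\delta w_u(B)/(2d)$, we also have $\lambda(B\setminus B^*)\le\delta\lambda(B)$.

For discarded cells put $B^*=\emptyset$. The expected volume left uncovered by the boxes $B^*$ is at most $\eta+4\delta$.

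*The word for (a).* Draw independent new marks of probability $\tau'$. Transmit the old word, followed by one bit for the color of each box decoded from it. These take at most $hk+\tau k$ bits on average.

Next transmit the indices in $\{1,\dots,m\}$ of the points $x_B$ of the retained, newly marked cells. Suppose there are $s$ of them. We write down the successive gaps between the indices, using at most $2\log_2g+2$ bits for a gap $g$, and finish with one stop bit. This takes at most $2s\log_2(4m/s)+1$ bits. That bound is increasing and concave on $0\le s\le m$, and $Es\le\tau'k$. Its mean is therefore at most $c\tau'k\ell+1$.

The receiver can now compute $R_u(x_B)$ and $\rho_u$ for these cells. It knows the red boxes, and if $B^-$ is among them it is recognized as the one containing $x_B$. Finally, transmit the integers $z_u$, using $2dr\le cd\ell$ bits for each cell. This proves (a).

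*The word for (b).* We change the way in which the $z_u$ are transmitted. For the $d$ positive directions, determine their binary digits simultaneously by bisection. At each step one must decide, for every $j$, whether a specified number
$$\theta_j=(x_B)_j+z\,2^{-r}\rho_{e_j}$$
lies in the $j$th side of $B$. Here the integer $z\in(0,2^r)$ is determined by the earlier digits of $z_{e_j}$. If this number is outside $[0,1)$, the answer is already known, and we set $\theta_j=(x_B)_j$ instead. Each step is thus an instance of Lemma 3. The negative directions are treated in the same way.

This gives $2r$ instances for each retained cell, determined by $\Phi$, $x_B$ and the $\rho_u$. Take $T=\lceil c_2\ell^3/\tau\rceil$, with $c_2$ a large absolute constant. Discard $B$ in two further cases:

5. A test point of one of its instances lies in $Z$.
6. The old marked cells miss a member of one of its $2r$ collections $\mathcal S$.

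Neither case involves the new marks.

Consider case 5. Every test point has the form $x_B+v$, where $v$ is supported on two coordinates $i\ne j$. By (10), for given $i$ and $j$ the vector $v$ ranges over a set of size at most $\sigma^c$ that depends only on $B$. Also $B+v\subset B^{ij}$ when $\kappa=1+16\sigma$. For each fixed $v$,
$$\lambda(B)\,P(x_B+v\in Z\mid Z)=\lambda(Z\cap(B+v))\le\lambda(Z\cap B^{ij}).$$
Sum over $v$, $B$, $i$ and $j$, and apply Lemma 2. The expected volume discarded is at most
$$\sigma^cE\big[\lambda(Z)^{1/2}\big]\le\sigma^c\eta^{1/2},$$
which is at most $\delta$ if $c_1$ is large enough.

For case 6, condition on the old boxes, the points $Y_i$ and the set of red cells. This fixes the collections $\mathcal S$. The cells that are not red still carry old marks independently, each with probability at least $\tau/2$. Since $L\le\ell$, the conditional probability of case 6 is at most
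$$2r\exp(cL^3-\tau T/2)\le\delta$$
if $c_2$ is large enough. The expected uncovered volume is therefore at most $\eta+6\delta\le7\delta$.

If $B$ is still retained, each of its test points lies in the box $A^-$ of the cell $A$ containing that point. The receiver therefore knows which old marked cell, if any, contains each test point. Lemma 3 applies, with $K$ the set of old marked cells, and conveys all the $z_u$ in at most
$$2r\cdot cL^3T\le c\ell^7/\tau$$
bits. On average there are at most $\tau'k$ newly marked cells, and (b) follows. ∎

*Proof of Theorem A.* We first show that, for $0<\eta\le1/2$,
$$\big(1/d,\ \eta,\ c\log(2d/\eta)\big)\ \text{ is attainable.}\tag{12}$$
Put $N=\lceil4dk/\eta\rceil$. Let $B^-$ be the smallest box containing the points of $B$ whose coordinates are multiples of $1/N$. Then $\lambda(B\setminus B^-)\le2d/N$, and $B^-$ can be written down in $2d\lceil\log_2N\rceil$ bits. Hence $(2^{-k}/d,\ \eta/2,\ c\log(2d/\eta))$ is attainable.

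Apply Lemma 4(a) successively for $s=k,k-1,\dots,1$, with
$$\tau=2^{-s}/d,\qquad\tau'=2\tau,\qquad\delta=2^{-s-3}\eta .$$
The error increases by at most $\eta/2$ in total. The third component increases by at most
$$\sum_{s=1}^k\big(c\,s2^{-s}\log(2d/\eta)+1/k\big)\le c\log(2d/\eta).$$
This proves (12).

Next we show that
$$(1,\eta,h)\ \text{ is attainable with }\ h=\exp\big(c\sqrt{\log2d}\,\big)\log^7(2/\eta).\tag{13}$$
For $d=1$ this follows from (12). For $d\ge2$ put $q=\lceil\sqrt{\log2d}\,\rceil$ and $\tau_s=d^{s/q-1}$, $0\le s\le q$. Define, backwards from $s=q$,
$$\eta_q=\eta,\qquad\delta_s=\eta_s/7,\qquad\eta_{s-1}=\big(\delta_s/(2d^2)\big)^{c_1}.$$
Then $\log(2d/\eta_{s-1})\le c\log(2d/\eta_s)$. All these logarithms are therefore at most $c^q\log(2d/\eta)$.

Start from (12) with error $\eta_0$. For $s=1,\dots,q$, apply Lemma 4(b) with $(\tau,\tau',\delta)=(\tau_{s-1},\tau_s,\delta_s)$. Its hypothesis holds because $\sigma\le2d^2/\delta_s$. We arrive at marking probability $1$ and error $\eta$, with third component at most
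$$c^q\,d^{1/q}\log^7(2d/\eta).$$
Since $d^{1/q}\le\exp\sqrt{\log2d}$ and $\log(2d/\eta)\le(1+\log d)\log(2/\eta)$, this gives (13).

We now remove the randomness. Use (13) with $\eta=\varepsilon/6$, and put $N=\lceil2dk/\varepsilon\rceil$. Let $\mathcal G$ consist of the partitions in $\mathcal F_k$ whose endpoints are multiples of $1/N$. Then $|\mathcal G|\le(N+1)^{2dk}$.

Call a value of $\omega$ *good* for $\Phi$ if some word of length at most $3hk$ decodes to at most $k$ boxes, each inside a cell of $\Phi$, that leave uncovered a volume at most $\varepsilon/2$. By two applications of Markov's inequality, $\omega$ is good for any given $\Phi$ with probability at least $1/3$. So for any subset of $\mathcal G$, some value of $\omega$ is good for at least a third of its members. Repeating this, we find $\nu\le1+3\log|\mathcal G|$ values such that each member of $\mathcal G$ has a good one among them. These values and words give at most $\nu2^{3hk+1}$ families of at most $k$ boxes.

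Given any $\Phi\in\mathcal F_k$, round all its endpoints up to multiples of $1/N$. A cell $B$ becomes the set $\tilde B$ of those points which, when rounded down, lie in $B$. The nonempty $\tilde B$ thus form a member of $\mathcal G$. For a box $\Delta$ put
$$\Delta^\circ=\Delta\cap\big(\Delta-N^{-1}(1,\dots,1)\big).$$
Then $\lambda(\Delta\setminus\Delta^\circ)\le d/N$, and $\Delta\subset\tilde B$ implies $\Delta^\circ\subset B$. Hence, for one of our families, the boxes $\Delta^\circ$ lie inside cells of $\Phi$ and leave uncovered a volume at most $\varepsilon$.

Let $\mathcal V$ consist of all unions of boxes $\Delta^\circ$ taken from a single family. It has the approximation property in (i), and $|\mathcal V|\le\nu2^{3hk+k+1}$. Since $\log\nu\le ck\log(2d/\varepsilon)$, the bound (6) holds for a suitable $c_0$.

For (ii), apply (i) with $\varepsilon/(4M)$ in place of $\varepsilon$. With $U$ ranging over the unions of cells,
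$$D_n=2\sup_U(\mu-\mu_n)(U)\le\varepsilon/2+2\max_{V\in\mathcal V}(\mu-\mu_n)(V).$$
Hoeffding's inequality gives $P(D_n>\varepsilon)\le|\mathcal V|e^{-n\varepsilon^2/8}$, and (ii) follows. ∎

## 3. PROOF OF THEOREM 1

We handle dependence by centering at conditional densities, a device used by Györfi [7]. Let $g_i$ be the conditional density of $X_i$ given $X_{i-1},X_{i-2},\dots$. Let $G_n$ be the measure with density $n^{-1}\sum_{i=1}^ng_i$. In the independent case $G_n=F$.

In general, $(g_i)$ is a stationary ergodic sequence of unit vectors in the separable space $L_1(\lambda)$, with mean $f$. The averages of an integrable stationary ergodic sequence in a separable Banach space converge almost surely in norm to the mean (Mourier's theorem; see [8, Section 4.2]). Hence
$$\sup_A|G_n(A)-F(A)|\to0\quad\text{a.s.}\tag{14}$$
For a fixed Borel set $V$, the quantity $n(G_n-F_n)(V)$ is a sum of $n$ martingale differences bounded by one. By the Azuma–Hoeffding inequality,
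$$P\big((G_n-F_n)(V)>\varepsilon\big)\le e^{-n\varepsilon^2/2}.\tag{15}$$

Fix $\varepsilon>0$. Choose $t$ with $F(S\setminus Q_t)\le\varepsilon$. Then choose $\eta\in(0,1/2]$ such that $\lambda(A)\le\eta\lambda(Q_t)$ implies $F(A)\le\varepsilon$. Put
$$k_n=\Big\lfloor\frac{n\varepsilon^2}{4\psi(d_n)\log^7(2/\eta)}\Big\rfloor .$$
By (4), almost surely $1\le C_{nt}\le k_n$ for all large $n$.

Rescale the first $p$ coordinates and ignore those beyond the $d_n$th. This identifies $Q_t$ with $[0,1)^{d_n}$. For large $n$, Theorem A(i) with parameters $k_n,d_n,\eta$ gives a nonrandom family $\mathcal V_n$ of subsets of $Q_t$, with $\log|\mathcal V_n|\le n\varepsilon^2/4$. By (14), (15) and the Borel–Cantelli lemma,
$$\limsup_{n\to\infty}\ \max_{V\in\mathcal V_n}(F-F_n)(V)\le\varepsilon\quad\text{a.s.}\tag{16}$$

Let $U_n$ be the union of the cells $I\in\Phi_n$ with $F(I)>F_n(I)$. When $C_{nt}\le k_n$, some $V\in\mathcal V_n$ satisfies $V\subset U_n\cap Q_t$ and $F((U_n\cap Q_t)\setminus V)\le\varepsilon$. Then
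$$\sum_{I\in\Phi_n}|F_n(I)-F(I)|=2(F-F_n)(U_n)\le4\varepsilon+2(F-F_n)(V).$$
Together with (16), this proves (5). The sum in (5) bounds $\int|f_n-\tilde f_n|\,d\lambda$, so the stated equivalence follows.

Finally, suppose that the cells shrink. We use the usual approximation argument, as in [12, Section 3]. Choose a nonnegative, integrable, uniformly continuous function $g$ of finitely many coordinates, with $\int|f-g|\,d\lambda\le\varepsilon$. Define $\tilde g_n$ by averaging $g$ over the cells, as in (2). Averaging is a contraction in $L_1$, and $\int\tilde f_n\,d\lambda\le1$. Therefore
$$\int|f-\tilde f_n|\,d\lambda\le2\int_{\{f>0\}}(f-\tilde f_n)_+\,d\lambda\le4\varepsilon+2\int_{\{f>0\}}(g-\tilde g_n)_+\,d\lambda .$$
Almost surely, $\tilde g_n\to g$ at $\lambda$-almost every point of $\{f>0\}$. The last integrand is bounded by $g$, so its integral tends to zero. Since $\varepsilon$ is arbitrary, (1) follows. ∎

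## 4. PROOF OF THEOREM 2

Choose $a>0$ such that
$$k_n\log(2d_n)\ge an\tag{17}$$
for infinitely many $n$, and put $\beta=1-e^{-a/8}$. It is enough to define the partitions for large $n$.

Let $m$ be the power of two with $k_n/4<m\le k_n/2$. Halve all current boxes $\log_2m$ times, starting from the whole cube and cycling through the first $\min(d_n,\lceil\sqrt{\log_2m}\,\rceil)$ coordinates. This produces $m$ boxes of volume $1/m$. Their sides in each fixed coordinate tend to zero as $n\to\infty$.

For such a box $B$ and $j\le d_n$, let $B_j$ be the part of $B$ in which the $j$th coordinate lies in the lowest fraction $\beta$ of its range. If some $B_j$ contains no observation, split $B$ into the first such $B_j$ and its complement in $B$. Otherwise leave $B$ whole. The resulting partition has at most $k_n$ cells, and the cells shrink.

Suppose that (17) holds, and let $N_B$ be the number of observations in $B$. By Markov's inequality, with probability at least $1/2$,
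$$N_B\le2n/m\le8\log(2d_n)/a .$$
Given any such value of $N_B$, the events that $B_1,\dots,B_{d_n}$ contain no observation are independent. Each has probability
$$(1-\beta)^{N_B}=e^{-aN_B/8}\ge1/(2d_n).$$
So $B$ is split with probability at least $\tfrac12(1-e^{-1/2})>1/6$.

Each split creates a cell of volume $\beta/m$ on which $f_n=0$ and $f=1$. Hence $Em_n\ge\beta/6$ for infinitely many $n$. Since $m_n\le2$, it cannot tend to zero in probability. ∎
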